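# A Short Proof of Edge-Sign Identifiability in Stationary Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of whether the stationary covariance of a linear stochastic differential equation determines the sign of a drift coefficient, when the causal graph is known and the diagonal diffusion matrix is not. Van Seeventer and Salehkaleybar gave two general criteria and classified six causal structures as identifiable or partially identifiable. We give short, complete proofs of these theorems and of their latent variable counterpart. The main simplification concerns the two partially identifiable structures, confounding and the cycle of length three. In both, one product of $3\times3$ matrices shows that the target coefficient is a linear form in the noise variances, with coefficients given by partial correlations. Its sign is ambiguous exactly when the form has coefficients of both signs. This replaces the elimination of inequalities and the numerical evidence in the original proof. It also shows that partial identifiability has positive measure for the cycle.

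## 1 Introduction

Many dynamical systems can be measured only once, after they have reached equilibrium. Stationary stochastic differential equations (SDEs) model such data, and their drift coefficients can be read as direct causal effects [Fitch, 2019, Varando and Hansen, 2020]. Equilibrium data do not reveal the unit of time, so they cannot give the size of an effect unless something is known about the noise. They may still answer a weaker question: *does $X$ push $Y$ up or down?*

Van Seeventer and Salehkaleybar [2026], cited below as [vSS], formalised this question for the Ornstein–Uhlenbeck (OU) process. They found that in some graphs the answer is determined for certain covariance matrices but not for others, and called this partial identifiability. We take as their main theorem the classification of six graphs that exhibits this phenomenon [vSS, Theorem 4.6]. We also reprove their other theorems. No result of [vSS] is assumed, and the only outside result we use is Lyapunov's classical stability theorem. Our contributions are the following.

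- **Partially identifiable structures.** We treat confounding and the cycle of length three in one calculation. It gives the exact identifiable region for each graph and positive measure for both. In [vSS], positive measure is shown for confounding only.
- **Identifiable structures.** One identity gives the sign in the other four graphs. For the cycle with an instrument, a single inequality replaces five cases.
- **General criteria and latent variables.** The $\mathcal M^0$ criterion, for diagonal and correlated noise together, and the graphical criterion each take a paragraph. Here we keep the idea of [vSS] and shorten its execution. The latent variable theorem follows without further calculation.

## 2 Preliminaries and Problem Setup

### 2.1 Background and Notation

Let $PD_n$ be the set of $n\times n$ positive definite matrices and $PDD_n$ the subset of diagonal ones. We write $\sigma_{ij}$ for the entries of $\Sigma\in PD_n$ and $\rho_{ij}$ for its correlations.

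#### 2.1.1 Stochastic Differential Equations

The stationary covariance of the OU process $dX(t)=AX(t)\,dt+C\,dW(t)$ satisfies the Lyapunov equation

$$A\Sigma+\Sigma A^T=-D,\qquad D=CC^T. \tag{1}$$

A matrix is *stable* if its eigenvalues have negative real parts. We use Lyapunov's theorem in the following form [Horn and Johnson, 1991, Theorem 2.2.1; Varando and Hansen, 2020, Proposition 2.1]. Let $D\in PD_n$. Then (1) holds for some $\Sigma\in PD_n$ if and only if $A$ is stable, and in that case

$$\Sigma=\int_0^\infty e^{tA}De^{tA^T}\,dt. \tag{2}$$

For an invertible diagonal matrix $T$, the change of units

$$(A,D,\Sigma)\mapsto(TAT^{-1},\,TDT,\,T\Sigma T) \tag{3}$$

preserves (1) and all zero patterns. It multiplies $A_{ij}$ by $T_{ii}/T_{jj}$.

#### 2.1.2 Graphs

Let $G=(V,E)$ be a directed graph on $n$ nodes, with cycles and self-loops allowed. The edge $e=(j\to i)$ has weight $A_e:=A_{ij}$, and $\operatorname{supp}(A)$ is the set of edges of nonzero weight. The ancestor set $\operatorname{An}_G(i)$ consists of $i$ and all nodes with a directed path to $i$.

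### 2.2 Definitions

Given $G$ and $\Sigma\in PD_n$, we call $A$ a *solution* if $\operatorname{supp}(A)\subseteq E$ and (1) holds for some $D\in PDD_n$. A solution is *full* if $\operatorname{supp}(A)=E$. In these terms, the definitions of [vSS] read as follows.

**Definition 2.1 (T-Faithfulness).** $F_G$ is the set of $\Sigma\in PD_n$ such that $\sigma_{ij}=0$ exactly when $\operatorname{An}_G(i)\cap\operatorname{An}_G(j)=\emptyset$.

**Definition 2.2 (Signature Sets).** Fix $e\in E$. A matrix $\Sigma\in F_G$ belongs to

- $\mathcal M^+$ if it has a full solution with $A_e>0$,
- $\mathcal M^-$ if it has a full solution with $A_e<0$,
- $\mathcal M^0$ if it has a solution with $A_e=0$.

The *possible set* is $\mathcal M^p:=\mathcal M^+\cup\mathcal M^-$.

**Definition 2.3 (Edge-Sign Identifiability).** The sign of $e$ is *non-identifiable for* $\Sigma\in\mathcal M^p$ if $\Sigma\in\mathcal M^+\cap\mathcal M^-$, and *identifiable for* $\Sigma$ otherwise. Provided $\mathcal M^p\ne\emptyset$, it is called *identifiable* or *non-identifiable* if it is so for every $\Sigma\in\mathcal M^p$. It is *partially identifiable* if both kinds of $\Sigma$ occur.

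When some nodes are latent, the same definition is applied to the sets of observed blocks of matrices in $\mathcal M^+$ and $\mathcal M^-$.

### 2.3 Sign Identification Problem

The problem is to decide, from $G$ and $e$, which of the three categories applies, and to compute the sign whenever $\Sigma$ determines it.

## 3 Related Work

Graphical models based on (1) go back to Fitch [2019] and Varando and Hansen [2020]. The latter deduce from (2) that nodes without a common ancestor are uncorrelated, and we repeat their argument in Lemma 4.2(i). Boege et al. [2025] characterise all the conditional independences that the graph implies.

For known $D$, Dettling et al. [2023] prove that the drift is identifiable in graphs without two-cycles. For both of our triangular graphs, they show that every $\Sigma\in PD_3$ has exactly one drift matrix for each $D$. They also use the change of units (3). Our calculation makes this drift matrix explicit and then lets $D$ vary. It rests on the classical device of solving (1) through a skew-symmetric matrix [Barnett and Storey, 1967], which Fitch [2019] and Casti et al. [2023] apply to network models.

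The closest work is [vSS], which contains the only earlier proof of the classification that we know of. For the two triangles, that proof sets the target edge to zero and eliminates the other parameters from a system of equations and inequalities. For confounding, it further uses a result of Dettling et al., a perturbation argument and interval estimates. For the cycle, it takes the existence of both kinds of covariance matrix from a numerical experiment. Our proof needs none of these steps. In the identifiable cases we start from the same entry of (1) as [vSS].

Later work asks for more than the sign, under other assumptions. Garcez Vicente and Salehkaleybar [2026] use that same entry to recover coefficients from instruments when $D$ is known. Salehkaleybar [2026] recovers the parameters up to scale from interventions.

## 4 Edge-Sign Identifiability Results

Section 4.1 treats arbitrary graphs. Section 4.2 treats the six specific structures, and uses only Lemma 4.2(ii) from Section 4.1.

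### 4.1 Sign Identifiability in General Graphs

**Theorem 4.1 ($\mathcal M^0$ Criterion; [vSS, Theorem 4.2 and Lemma 4.3]).** *Let $\Sigma\in\mathcal M^p$. The sign of $e$ is non-identifiable for $\Sigma$ if and only if $\Sigma\in\mathcal M^0$. The same holds for correlated noise, that is, with $PD_n$ in place of both $PDD_n$ and $F_G$ in the definitions.*

*Proof.* Fix a full solution $A$. For any solution $A'$, the matrix $A_t=(1-t)A+tA'$ satisfies (1) with $D_t=(1-t)D+tD'$. Since $PD_n$ is convex and open, there is $\varepsilon>0$ such that $A_t$ is a solution for $0\le t\le1+\varepsilon$, in either noise model. It is full for all but finitely many $t$, because each edge weight is affine in $t$ and nonzero at $t=0$.

If $A'_e$ and $A_e$ have opposite signs, then $(A_t)_e=0$ for some $t\in(0,1)$. If $A'_e=0$, then $(A_t)_e=(1-t)A_e$ and $A_e$ have opposite signs for all $t>1$. These are the two implications. ∎

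**Lemma 4.2.** *(i) If $\Sigma$ has a solution, then $\sigma_{ij}=0$ whenever $\operatorname{An}_G(i)\cap\operatorname{An}_G(j)=\emptyset$. (ii) If $G$ has all self-loops, then $\mathcal M^p\neq\emptyset$.*

*Proof.* By (2),

$$\sigma_{ij}=\sum_k D_{kk}\int_0^\infty (e^{tA})_{ik}\,(e^{tA})_{jk}\,dt .$$

The exponential series shows that $(e^{tA})_{ik}=0$ unless $k\in\operatorname{An}_G(i)$, which gives (i).

For (ii), let $N$ be the 0–1 matrix with support $E$, and take $A=N-(n+1)I$ and $D=I$. Then $A$ is stable and has support $E$. For $t>0$, the entry $(e^{tA})_{ik}=e^{-(n+1)t}(e^{tN})_{ik}$ is positive whenever $k\in\operatorname{An}_G(i)$. Hence the matrix (2) lies in $F_G$. ∎

**Theorem 4.3 (Graphical Criterion; [vSS, Theorem 4.5]).** *Let all nodes be observed, let $\mathcal M^p\ne\emptyset$, and put $G'=(V,E\setminus\{e\})$. If two nodes $i,j$ have a common ancestor in $G$ but none in $G'$, then the sign of $e$ is identifiable.*

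*Proof.* A matrix in $\mathcal M^0$ would have $\sigma_{ij}\neq0$ by faithfulness, and $\sigma_{ij}=0$ by Lemma 4.2(i) applied to $G'$. So $\mathcal M^0=\emptyset$, and Theorem 4.1 applies. ∎

*Remark.* The hypothesis $\mathcal M^p\neq\emptyset$ is implicit in [vSS], since the definition of identifiability requires it.

### 4.2 Confounding, Cycles and Instruments

Table 1 lists the graphs of [vSS, Figure 1a–f]. Every node also has a self-loop, and $\alpha$ is the weight of the target edge. In (d), the choice of target edge is immaterial by symmetry.

| | Structure | Target edge | Other edges |
|---|---|---|---|
| (a) | Cause and effect | $H\to Y$ | none |
| (b) | Chain | $X\to Y$ | $H\to X$ |
| (c) | Confounding | $X\to Y$ | $H\to X,\ H\to Y$ |
| (d) | Cycle of length 3 | $X\to Y$ | $H\to X,\ Y\to H$ |
| (e) | Instrumental variable (IV) | $X\to Y$ | $Z\to X,\ H\to X,\ H\to Y$ |
| (f) | Cycle with IV | $X\to Y$ | $Z\to X,\ H\to X,\ Y\to H$ |

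*Table 1: The six causal structures.*

#### 4.2.1 Without Latent Variables

**Theorem 4.4 (Main Theorem; [vSS, Theorem 4.6]).** *The sign of $\alpha$ is*

- *partially identifiable in (c) and (d),*
- *identifiable in (a), (b), (e) and (f).*

*Moreover, in both (c) and (d), the identifiable and the non-identifiable covariance matrices each form a set of positive Lebesgue measure.*

*Proof sketch.* Equation (1) says that $-A\Sigma$ is $D/2$ plus a skew-symmetric matrix. In (c) and (d), the three missing edges determine the three skew entries and leave $D$ free. So $\alpha$ is a linear form on the whole positive orthant. When all three correlations equal $\rho$, its coefficients have signs $(-,\operatorname{sign}\rho,\operatorname{sign}\rho)$. Thus $\rho<0$ fixes the sign of $\alpha$ and $\rho>0$ does not. In the other four graphs, the sign is read from the entry of (1) that pairs $Y$ with a source node. The full proof is in Appendix A.

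The proof gives the following exact descriptions. In (c) and (d), let $a$, $b$ and $c$ be the partial correlations of $(H,X)$, $(X,Y)$ and $(Y,H)$ given the remaining variable. Let $u,v,w$ be the numbers $\tfrac12D_{ii}(\Sigma^{-1})_{ii}$ for $i=H,X,Y$.

**Lemma 4.5 (Linear Forms for Partially Identifiable Edges).** *In (c) and (d), every $\Sigma\in F_G$ has exactly one solution for each $D\in PDD_3$. It satisfies*

$$\text{in (c):}\qquad \alpha=-\frac{2ac+b(a^2+c^2)}{1-b^2}\,u+bv+bw, \tag{4}$$

$$\text{in (d):}\qquad (1+abc)\,\alpha=(1-a^2)(-ac\,u+bv)+\big[b(1+c^2)+ac(1+b^2)\big]w. \tag{5}$$

*We have $\mathcal M^p=F_G$. A matrix $\Sigma\in F_G$ lies in $\mathcal M^+$ (respectively $\mathcal M^-$) if and only if one of $u,v,w$ has a positive (respectively negative) coefficient.*

**Lemma 4.6 (Sign Expressions; [vSS, Lemma 4.8]).** *Read $Z=H$ in (b), and $Z=X=H$ in (a). For $\Sigma\in\mathcal M^p$,*

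$$\operatorname{sign}\alpha=\begin{cases}\operatorname{sign}(\sigma_{zy}/\sigma_{zx})&\text{in (a), (b), (e)},\\ \operatorname{sign}(\sigma_{zy}/\sigma_{zx})\,\operatorname{sign}(1-\kappa)&\text{in (f)},\end{cases}$$

*where in (f) we put $\kappa=\rho_{zy}\rho_{xy}/\rho_{zx}$, and $\kappa\neq1$.*

#### 4.2.2 Latent Variables

**Theorem 4.7 ([vSS, Theorem 4.10]).** *If $H$ is latent, the sign of $\alpha$ is non-identifiable in (a) and (c), and identifiable in (e) and (f).*

*Proof.* The possible sets are nonempty by Lemma 4.2(ii). In (e) and (f), the expressions of Lemma 4.6 do not involve $H$. In (a), replacing $H$ by $-H$ through (3) reverses $\alpha$ and keeps $\sigma_{yy}$.

In (c), faithfulness gives $\rho_{xy}\neq0$. Replacing $Y$ by $-Y$ exchanges $\mathcal M^+$ and $\mathcal M^-$, so we may assume $\rho_{xy}>0$. Complete the observed block by setting $\sigma_{hh}=1$ and $\rho_{hx}=\rho_{hy}=\rho_{xy}$. The result has equal positive correlations, so it lies in $\mathcal M^+\cap\mathcal M^-$ by Appendix A.3. ∎

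## 5 Numerical Examples

The following exact examples allow (4) and (5) to be checked by hand. The proofs do not depend on them. Let $J$ be the $3\times3$ all-ones matrix and $D=\operatorname{diag}(d_h,d_x,d_y)$.

| | $\Sigma=I+J$ $\ (\rho=1/2)$ | $\Sigma=4I-J$ $\ (\rho=-1/3)$ |
|---|---|---|
| Confounding | $(-d_h+d_x+d_y)/8$ | $-(2d_h+3d_x+3d_y)/24$ |
| Cycle | $(-d_h+3d_x+5d_y)/28$ | $-(3d_h+6d_x+5d_y)/56$ |

*Table 2: The value of $\alpha$ as a function of the noise variances.*

For $\Sigma=I+J$ and the node order $(H,X,Y)$, full solutions with $\alpha=2$ and $\alpha=-1$ are

$$\begin{pmatrix}-1&0&0\\2&-3&0\\2&2&-5\end{pmatrix},\ \begin{pmatrix}-4&0&0\\3&-2&0\\4&-1&-3\end{pmatrix}\ \text{in (c)},\qquad \begin{pmatrix}-3&0&2\\2&-3&0\\0&2&-3\end{pmatrix},\ \begin{pmatrix}-22&0&12\\7&-4&0\\0&-1&-1\end{pmatrix}\ \text{in (d)}.$$

## 6 Conclusion

We gave elementary proofs of the sign identifiability theorems of van Seeventer and Salehkaleybar. The proofs also explain partial identifiability in the two triangles. There the covariance matrix is compatible with every choice of noise variances, and the effect is a weighted sum of those variances. Its sign is lost when the weights disagree. It would be useful to find a graphical rule for the signs of such weights in larger graphs.

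## References

S. Barnett and C. Storey. Analysis and synthesis of stability matrices. *Journal of Differential Equations*, 3:414–422, 1967.

T. Boege, M. Drton, B. Hollering, S. Lumpp, P. Misra, and D. Schkoda. Conditional independence in stationary diffusions. arXiv:2408.00583; journal version 2025.

U. Casti et al. Dynamic brain networks with prescribed functional connectivity. arXiv:2310.07262, 2023.

P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications*, 44(4):1799–1821, 2023.

K. Fitch. Learning directed graphical models from Gaussian data. arXiv:1906.08050, 2019.

A. L. Garcez Vicente and S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.

R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

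S. Salehkaleybar. One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.

[vSS] G. van Seeventer and S. Salehkaleybar. Sign identifiability of causal effects in stationary stochastic dynamical systems. arXiv:2603.08311, 2026.

G. Varando and N. R. Hansen. Graphical continuous Lyapunov models. In *Uncertainty in Artificial Intelligence*, 2020. arXiv:2005.10483.

## Appendix A: Proof of the Main Theorem

### A.1 Lemma 4.5

**Solving for the drift.** Order the nodes as $(H,X,Y)$ and apply (3) with $T_{ii}=\sqrt{(\Sigma^{-1})_{ii}}$. This changes no signs, leaves $a,b,c,u,v,w$ unchanged, and gives

$$\Sigma^{-1}=\begin{pmatrix}1&-a&-c\\-a&1&-b\\-c&-b&1\end{pmatrix},\qquad |a|,|b|,|c|<1 .$$

Formulas (4) and (5) give $\alpha$ in these units. In the original units, $\alpha$ is this value times the positive constant $T_{xx}/T_{yy}$. By the cofactor formula, faithfulness means that

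$$a+bc,\qquad b+ac,\qquad c+ab\qquad\text{are all nonzero.} \tag{6}$$

Equation (1) holds if and only if $-A\Sigma-D/2$ is skew-symmetric. Equivalently, for some real $p,q,r$,

$$A=-\begin{pmatrix}u&p&-r\\-p&v&q\\r&-q&w\end{pmatrix}\Sigma^{-1}=\begin{pmatrix}ap-cr-u&au-br-p&cu+bp+r\\ av+cq+p&bq-ap-v&bv-cp-q\\ cw-aq-r&bw+ar+q&cr-bq-w\end{pmatrix}.$$

Both graphs require $A_{12}=A_{23}=0$, that is, $p=au-br$ and $q=bv-acu+bcr$. Then

$$\begin{aligned}\alpha=A_{32}&=b(v+w)-acu+(a+bc)\,r,\\ A_{13}&=(c+ab)\,u+(1-b^2)\,r,\\ A_{31}&=a^2cu-abv+cw-(1+abc)\,r.\end{aligned}$$

The remaining requirement is $A_{13}=0$ in (c) and $A_{31}=0$ in (d). Since $1-b^2>0$ and $1+abc>0$, each determines $r$ for every $(u,v,w)\in\mathbb R^3$. So $A$ exists, is unique, and is linear in $(u,v,w)$. Substituting $r$ into $\alpha$ gives (4) and (5).

**No edge weight is the zero form.** We check this using (6). A linear form may be tested at any point of $\mathbb R^3$.

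- In (c), solutions are triangular and stable, so their self-loops are negative. At $(u,v,w)=(0,1,-1)$ we have $p=r=0$ and $q=b$, so $A_{21}=a+bc\ne0$ and $A_{31}=-(c+ab)\ne0$. The form (4) vanishes identically only if $b=ac=0$, which (6) excludes.
- In (d), at $(u,v,w)=(-1,1,0)$ we have $r=-aq$ and $q=(b+ac)/(1+abc)\neq0$. The third row of $A$ is then $q\,\big(0,\ 1-a^2,\ -(b+ac)\big)$, so both of its edge weights are nonzero. Rotating the cycle gives the same conclusion for the other two rows.

**Reading off the sign.** The solution is therefore full on the open positive orthant minus at most six planes. This set is dense in the orthant, and in particular $\Sigma\in\mathcal M^p$. If the form $\alpha$ has a positive coefficient, it is positive on a nonempty open subset of the orthant, and hence at a full solution. If it has none, it is nowhere positive on the orthant. The same argument applies to $-\alpha$. ∎

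### A.2 Lemma 4.6

In all four graphs, $Z$ has no parent but itself, so the $(z,z)$ entry of (1) gives $A_{zz}<0$. The $(y,z)$ entry gives

$$\alpha\,\sigma_{zx}=\lambda\,\sigma_{zy},\qquad\text{where }\lambda:=-A_{zz}-A_{yy}>-A_{yy}.$$

In (e), this entry also contains $A_{yh}\sigma_{hz}$, which is zero by faithfulness. Faithfulness also gives $\sigma_{zx},\sigma_{zy}\ne0$, so it remains to find the sign of $\lambda$.

In (a), (b) and (e), $A$ is triangular and stable, so $\lambda>-A_{yy}>0$. In (f), the $(y,y)$ entry of (1) gives $\alpha\sigma_{xy}+A_{yy}\sigma_{yy}<0$, so

$$\lambda>-A_{yy}>\alpha\,\sigma_{xy}/\sigma_{yy}=\lambda\kappa .$$

Thus $\lambda(1-\kappa)>0$. ∎

### A.3 Theorem 4.4

In (a), (b), (e) and (f), the possible set is nonempty by Lemma 4.2(ii), and $\Sigma$ determines the sign by Lemma 4.6.

In (c) and (d), let all three correlations equal $\rho\in(-\tfrac12,1)\setminus\{0\}$. Then $\Sigma\in F_G$ and $a=b=c=t$, where $t=\rho/(1+\rho)$ has the sign of $\rho$ and $|t|<1$. The coefficients of $(u,v,w)$ in (4) and (5) are, respectively,

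$$\Big(-\frac{2t^2}{1-t},\ t,\ t\Big)\qquad\text{and}\qquad\big(-t^2(1-t^2),\ t(1-t^2),\ t(1+t)(1+t^2)\big).$$

Both triples have signs $(-,\operatorname{sign}\rho,\operatorname{sign}\rho)$. By Lemma 4.5, $\Sigma\in\mathcal M^+\cap\mathcal M^-$ if $\rho>0$, and $\Sigma\in\mathcal M^-\setminus\mathcal M^+$ if $\rho<0$. So the sign is partially identifiable.

The set $F_G$ is open, and the coefficients are continuous in $\Sigma$ and nonzero at these matrices. Each conclusion therefore persists on a neighbourhood, which has positive measure. ∎

## Appendix B: Covariance Conditions

This appendix compares Lemma 4.5 with the conditions in [vSS, Appendix B]. It is not needed for the theorems.

**Confounding.** By (4), the sign is non-identifiable for $\Sigma$ exactly when

$$b\,\big(2ac+b(a^2+c^2)\big)>0. \tag{7}$$

The three conditions of [vSS] say that it is non-identifiable exactly when $0<Q<1$, where

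$$Q=\frac12\Big(\frac{\rho_{hx}^2}{1-\rho_{hx}^2}+\frac{\rho_{hy}^2}{1-\rho_{hy}^2}\Big)\Big(\frac{\rho_{xy}}{\rho_{hx}\rho_{hy}}-1\Big).$$

Put $f=a+bc$, $g=c+ab$ and $\Delta=1-a^2-b^2-c^2-2abc$. The two brackets equal $(f^2+g^2)/\Delta$ and $b\Delta/(fg)$. Hence

$$Q=\frac{b(f^2+g^2)}{2fg},\qquad 1-Q=\frac{(1-b^2)\big(2ac+b(a^2+c^2)\big)}{2fg}.$$

So $Q(1-Q)>0$ is equivalent to (7), and the two descriptions agree.

**Cycle of length 3.** By (5) and (6), the sign is identifiable for $\Sigma$ exactly when

$$b\neq0\qquad\text{and}\qquad-\frac{1+c^2}{1+b^2}\le\frac{ac}{b}\le0, \tag{8}$$

and then $\operatorname{sign}\alpha=\operatorname{sign}b$.

Condition (8) replaces the five conditions listed in [vSS], which appear to contain a misprint. Their second auxiliary quantity has the factor $\rho_{xy}\rho_{hx}$ where their derivation calls for $\rho_{hy}\rho_{hx}$. For an example, use the labelling of their Appendix D.4.4, where the target edge is $H\to Y$, and take $\rho_{hx}=\rho_{xy}=1/2$ and $\rho_{hy}=1/10$. Their printed condition (c.2) holds and declares the sign identifiable. In our notation, $a=c=\sqrt{3/11}$ and $b=-1/5$. The coefficient of $v$ in (5) is then negative and that of $w$ is $8/275$, so both signs occur. This does not affect the statement of their classification theorem.
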